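\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp volume bounds for fixed point sets of convex set-valued mappings with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a set-valued self-mapping of a convex body in $\R^n$ whose graph is convex. We prove that the volume of the fixed point set of $T$ is at least $2^{-n}$ times the infimum of the volumes of its values. This constant is optimal on every centrally symmetric body, while on a simplex the optimal constant is $1/(n+1)$. We also prove that the spectral radius of an integral operator with an integrable, upper semicontinuous, log-concave kernel on $\R^n\times\R^n$ is at most $2^n$ times the integral of the kernel over the diagonal. Applications are given to parametric fixed point problems, to Markov chains with uncertain rows, and to diagonal sections of convex bodies.
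\end{abstract}

\section{Introduction}

Stability results for quasi-equilibrium problems often assume that the fixed point set of the constraint mapping is lower semicontinuous in a parameter; see \cite{AK}. Han and Huang \cite{HH} derived this property for continuous mappings with a rotund graph, obtained its analogue for approximate fixed points when the graph is convex, and applied their results to Stackelberg games. When there are two fixed points, their argument finds a whole ball of fixed points, but it says nothing about the size of that ball. Other work on fixed point sets of set-valued mappings concerns contractions \cite{Ricceri,SR} or bounds the covering dimension \cite{NR}. This suggests a quantitative question: \emph{if every value of a self-mapping has large volume, must its fixed point set have large volume?}

For continuous mappings with convex values the answer is no (Example \ref{ex:fail}). The purpose of this paper is to show that it is yes when the graph is convex. If $A\subseteq\R^n$ is a convex body and $T:A\to2^A$ has a convex graph, then
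\begin{equation}\label{main}
|\{x\in A:x\in T(x)\}|\ \ge\ 2^{-n}\inf_{x\in A}|T(x)|,
\end{equation}
where $|\cdot|$ denotes volume. No continuity is assumed, and the constant does not depend on the shape of $A$ or of the values. It is optimal whenever $A$ is centrally symmetric. For simplices the optimal constant is $1/(n+1)$. We also prove a stronger form of (\ref{main}) for closed graphs, as a case of a sharp inequality between the spectral radius and the diagonal integral of a log-concave kernel. We have not found these inequalities in the literature.

The closest earlier results belong to convex geometry. If the centroid of the graph lies on the diagonal, then Spingarn's inequality \cite{Sp} (see also \cite{MP}) and the Rogers--Shephard inequality \cite{RS} give (\ref{main}) with the smaller constant $\binom{2n}{n}^{-1}$. The loss comes from the difference body $A-A$. Milman, Nakamura and Tsuji \cite{MNT} recently replaced a difference by a sum, proving that $|K||L|\le|K\cap L||K+L|$ for convex bodies with centroids at the origin; an elementary proof and a refinement appear in \cite{God}. In our setting this concerns only product graphs $K\times L$, that is, constant mappings. We extend it to all convex graphs with centroid on the diagonal, allow weights, and use the weights to remove the condition on the centroid. The proof combines Gromov's partition into ``pancakes'' \cite{Gr}, as developed by Klartag \cite{Kl}, with a sumset inequality of Krachun and Petrov \cite{KP}.

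Section 2 fixes notation and lists the known results that we use. Section 3 proves the inequalities and their sharpness. Section 4 contains the applications.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^n$, $\one_D$ for the indicator function of $D$, and $|D|$ for the Lebesgue measure of $D$ in its ambient space. A convex body is a compact convex set with nonempty interior. Recall that every convex set is measurable and has a null boundary.

\begin{definition}
Let $A\subseteq\R^n$ be a convex body. A mapping $T:A\to2^A$ is called convex if its graph $\{(x,y):x\in A,\ y\in T(x)\}$ is convex. In this case we put
$$\Fix T=\{x\in A:x\in T(x)\},\qquad v(T)=\inf_{x\in A}|T(x)|.$$
\end{definition}

\begin{definition}
A function $k:\R^d\to[0,\infty)$ is log-concave if $\log k$ is concave with values in $[-\infty,\infty)$. For a Borel function $k\ge0$ on $\R^n\times\R^n$ we put $\tr k=\int_{\R^n}k(x,x)\,dx$.
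\end{definition}

A log-concave function is bounded on bounded sets, because a proper convex function has an affine minorant.

\begin{definition}
A triple $(f,g,h)$ of functions from $\R^n$ to $[0,\infty)$ is admissible if $f$ and $g$ are upper semicontinuous (u.s.c.) with compact support, $h$ is Borel and integrable, and $f(x)g(y)\le h(x+y)$ for all $x,y\in\R^n$.
\end{definition}

\begin{lemma}[Pr\'ekopa \cite{Pr}]\label{prekopa}
If $F$ is log-concave on $\R^n\times\R^n$ and $\kappa(u)=\int F(u,y)\,dy$ is finite for all $u$, then $\kappa$ is log-concave.
\end{lemma}

\begin{lemma}[Krachun and Petrov {\cite[Theorem 2]{KP}}]\label{KP}
Let $C\subseteq\R^n$ be compact, and let $L$ be a real $n\times n$ matrix with complex eigenvalues $\mu_1,\dots,\mu_n$, counted with multiplicity. Then $|C+LC|\ge|C|\prod_{i=1}^n(1+|\mu_i|)$.
\end{lemma}

\begin{lemma}[\cite{Ra}, {\cite[Lemma 3.1]{HH}}]\label{cancel}
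Let $D\subseteq\R^n$ be closed and convex, and let $\delta\ge0$. If $a+\delta B\subseteq D+\delta B$, then $a\in D$.
\end{lemma}

The next lemma records the Borsuk--Ulam theorem and a standard form of Brouwer's theorem.

\begin{lemma}\label{top}
\emph{(i)} Every continuous odd mapping from the unit sphere $\mathbb S^n\subseteq\R^{n+1}$ to $\R^n$ has a zero.

\emph{(ii)} If $V:\R^n\to\R^n$ is continuous and, for some $R>0$, $\langle V(\theta),\theta\rangle>0$ whenever $\|\theta\|=R$, then $V$ has a zero.
\end{lemma}

\section{The main results}

We begin with a functional version of Lemma \ref{KP}.

\begin{lemma}\label{flat}
Let $(f,g,h)$ be admissible, let $z\in\R^n$, and let $M$ be a real $n\times n$ matrix. Put $M'=M-I$. Then
$$\int_{\R^n}f(z+Mu)\,g(z+M'u)\,du\le\int_{\R^n}h.$$
\end{lemma}

\noindent\emph{Proof.} We first show that
\begin{equation}\label{sumset}
|MC+M'C|\ge|C|\quad\text{for every compact }C\subseteq\R^n.
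\end{equation}
Suppose that $M$ is invertible and put $L=M^{-1}M'$. Since $\prod(1+|\mu_i|)\ge|\det(I-L)|$ and $M(I-L)=I$, Lemma \ref{KP} gives
$$|MC+M'C|=|\det M|\,|C+LC|\ge|\det M|\,|\det(I-L)|\,|C|=|C|.$$
If $M$ is singular, apply this to $M+\eta I$ and let $\eta\downarrow0$. The corresponding sumsets eventually lie in any given neighborhood of the compact set $MC+M'C$, so (\ref{sumset}) follows.

After rescaling, we may assume that $f,g\le1$. Replacing $h$ by $\min\{h,1\}\one_{\supp f+\supp g}$, we may also assume that $h\le1$ and that $h$ has compact support. Denote the left side of the assertion by $J$, and put
$$H=\int h,\qquad H'=\int h\log(1/h)<\infty,$$
where $0\log(1/0)=0$. For $s,t\in(0,1]$, the set
$$C_{s,t}=\{u:f(z+Mu)\ge s,\ g(z+M'u)\ge t\}$$
is closed. It is also bounded, because $u=(z+Mu)-(z+M'u)$. We have $h\ge st$ on $2z+MC_{s,t}+M'C_{s,t}$, so (\ref{sumset}) yields $|C_{s,t}|\le|\{h\ge st\}|$. For $a\in(0,1]$, the set $\{(s,t)\in(0,1]^2:st\le a\}$ has area $a+a\log(1/a)$. Hence
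\begin{equation}\label{weak}
J=\int_0^1\!\!\int_0^1|C_{s,t}|\,ds\,dt\le\int_0^1\!\!\int_0^1|\{h\ge st\}|\,ds\,dt=H+H'.
\end{equation}
If $H=0$, then $H'=0$ and we are done. Otherwise, apply (\ref{weak}) in $\R^{nN}$ to the $N$-fold tensor powers of $f,g,h$, with the point $(z,\dots,z)$ and the matrix $M\oplus\dots\oplus M$. This gives
$$J^N\le H^N+NH^{N-1}H'.$$
Taking $N$th roots and letting $N\to\infty$, we obtain $J\le H$. \hfill$\Box$

\medskip
Given an integrable function $\rho\ge0$ on $\R^n\times\R^n$ with compact support, call a set $Q$ \emph{balanced} if
$$\int_Q(x-y)\rho(x,y)\,dx\,dy=0.$$
The next lemma adapts the bisection method of \cite{Gr} and \cite[Section 3]{Kl}. We require each piece to be balanced, and impose no condition on its mass.

\begin{lemma}\label{partition}
Let $Q_0\subseteq\R^{2n}$ be a balanced cube. There are finite families $\mathcal P_1,\mathcal P_2,\dots$ with the following properties.
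\begin{itemize}
\item[(i)] Each $\mathcal P_j$ consists of balanced convex bodies with pairwise disjoint interiors and union $Q_0$.
\item[(ii)] If $Q_j\in\mathcal P_j$ for all $j$, and a subsequence of $(Q_j)$ converges to $P$ in the Hausdorff metric, then $\dim P\le n$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Let $\ell_1,\ell_2,\dots$ enumerate the surjective affine mappings $\R^{2n}\to\R^{n+1}$ with rational coefficients, and put $\mathcal P_0=\{Q_0\}$. Suppose that $\mathcal P_{j-1}$ has been constructed. For $Q\in\mathcal P_{j-1}$ and $\nu\in\mathbb S^n$, let
$$Q^\nu=\{w\in Q:\langle\nu,\ell_j(w)\rangle\ge0\},\qquad\Phi(\nu)=\int_{Q^\nu}(x-y)\rho(x,y)\,dx\,dy.$$
Since $\ell_j$ is surjective, $\{\langle\nu,\ell_j\rangle=0\}$ is a hyperplane. Thus $\Phi$ is continuous by dominated convergence, and it is odd because $Q$ is balanced. By Lemma \ref{top}(i), there is a $\nu$ for which both $Q^\nu$ and $Q^{-\nu}$ are balanced. Replace $Q$ by those of these two sets that have nonempty interior. Doing so for every $Q$ gives a family $\mathcal P_j$ satisfying (i).

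Let $P$ be as in (ii) and fix $i$. For $j\ge i$, there is a $\nu_j\in\mathbb S^n$ with $\langle\nu_j,\ell_i\rangle\ge0$ on $Q_j$. By compactness of the sphere, the same holds on $P$ for some $\nu\in\mathbb S^n$. Therefore
\begin{equation}\label{miss}
0\notin\inte\ell_i(P)\quad\text{for all }i.
\end{equation}
Suppose that $\dim P\ge n+1$. Then some affine mapping sends $n+2$ points of $P$ to the vertices of a simplex in $\R^{n+1}$ with $0$ in its interior. This property survives small changes of the coefficients and implies surjectivity. Hence some $\ell_i$ has it, contrary to (\ref{miss}). \hfill$\Box$

\begin{theorem}\label{key}
Let $(f,g,h)$ be admissible, and let $k$ be a log-concave Borel function on $\R^n\times\R^n$ with $\tr k<\infty$. Suppose that a Borel function $\rho$ satisfies
$$0\le\rho(x,y)\le k(x,y)f(x)g(y),\qquad\int(x-y)\rho(x,y)\,dx\,dy=0.$$
Then
$$\int_{\R^{2n}}\rho\ \le\ \tr k\cdot\int_{\R^n}h.$$
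\end{theorem}

\noindent\emph{Proof.} Choose a cube $Q_0\supseteq\supp f\times\supp g$. The function $\rho$ is bounded and vanishes outside $Q_0$, so $Q_0$ is balanced. For a nonempty compact convex set $Q\subseteq Q_0$, define
$$m_Q(u)=\max\{f(x)g(y):(x,y)\in Q,\ x-y=u\},$$
with $\max\emptyset=0$. These functions are uniformly bounded and vanish outside a common compact set. Since $f(x)g(y)$ is u.s.c., a compactness argument gives
\begin{equation}\label{usc}
\limsup_j m_{Q_j}(u_j)\le m_P(u)\quad\text{whenever }Q_j\to P\text{ and }u_j\to u.
\end{equation}
In particular, each $m_Q$ is u.s.c.

\emph{Step 1.} For a balanced convex body $Q\subseteq Q_0$, put
$$Z=\int_Q\rho,\qquad\kappa_Q(u)=\int(k\one_{\inte Q})(y+u,y)\,dy.$$
We claim that
\begin{equation}\label{piece}
Z\le\kappa_Q(0)\int m_Q.
\end{equation}
This is a weighted form of Spingarn's inequality, and we prove it by Jensen's inequality, as in \cite{MP}. Assume that $Z>0$. Then
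$$p(u)=Z^{-1}\int(\rho\one_{\inte Q})(y+u,y)\,dy$$
is a probability density with mean $0$, and $Zp\le\kappa_Qm_Q$. By Lemma \ref{prekopa}, the set $\Omega=\{\kappa_Q>0\}$ is convex and $1/\kappa_Q$ is a convex function on it. The density $p$ vanishes outside $\Omega$. Its mean $0$ must lie in $\inte\Omega$, since otherwise a separation argument would force $p$ to be concentrated on a hyperplane. Consequently,
$$\frac1{\kappa_Q(0)}\le\int_\Omega\frac{p(u)}{\kappa_Q(u)}\,du\le\frac1Z\int m_Q,$$
which is (\ref{piece}).

\emph{Step 2.} Take the families $\mathcal P_j$ from Lemma \ref{partition}, and let $Q_j$ maximize $\int m_Q$ over $Q\in\mathcal P_j$. The members of $\mathcal P_j$ have disjoint interiors, so $\sum_{Q\in\mathcal P_j}\kappa_Q(0)\le\tr k$. Summing (\ref{piece}) gives
$$\int\rho\le\tr k\cdot\int m_{Q_j}.$$
By Blaschke's selection theorem, a subsequence of $(Q_j)$ converges to a compact convex set $P$, and $\dim P\le n$. From (\ref{usc}) and the reverse Fatou lemma we obtain
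$$\int\rho\le\tr k\cdot\int m_P.$$

\emph{Step 3.} It remains to show that $\int m_P\le\int h$. Let $\pi(x,y)=x-y$. If $\pi(P)$ has empty interior, then $\int m_P=0$. Otherwise, since $\dim P\le n$, the mapping $\pi$ is a bijection from the affine hull of $P$ onto $\R^n$. Its inverse has the form $u\mapsto(z+Mu,\ z+(M-I)u)$. Thus
$$m_P(u)\le f(z+Mu)\,g(z+(M-I)u),$$
and Lemma \ref{flat} finishes the proof. \hfill$\Box$

\medskip
For self-mappings, the balance condition can be arranged by an exponential weight.

\begin{lemma}\label{tilt}
Let $A\subseteq\R^n$ be a convex body, and let $k$ be a log-concave Borel function vanishing outside $A\times A$. Suppose that $\psi:A\to(0,\infty)$ is continuous, $\log\psi$ is concave, $v>0$, and
\begin{equation}\label{sub}
\int_Ak(x,y)\psi(y)\,dy\ge v\psi(x)\quad\text{for almost all }x\in A.
\end{equation}
Then $\tr k\ge2^{-n}v$.
\end{lemma}

\noindent\emph{Proof.} Extend $\psi$ by $0$ outside $A$; the extension is u.s.c. and log-concave. For $\theta\in\R^n$, put
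$$\rho_\theta(x,y)=e^{2\langle\theta,x\rangle}\psi(x)k(x,y)\psi(y),\qquad V(\theta)=\frac{\int(x-y)\rho_\theta}{\int\rho_\theta}.$$
By (\ref{sub}) and boundedness, there are positive constants $c_1,c_2,c_3$ such that
$$c_1\le\int\rho_0(x,y)\,dy\le c_2\ \text{ for almost all }x\in A,\qquad\rho_0\le c_3.$$
The mapping $V$ is therefore well defined and continuous. We show that it has a zero.

Write $\theta=R\nu$ with $\|\nu\|=1$ and $R>0$. Let $a$ maximize $\langle\nu,\cdot\rangle$ on $A$, and put $\phi(x)=\langle\nu,a-x\rangle$, so that $\phi\ge0$ on $A$. If $(X,Y)$ is a random vector with density proportional to $\rho_\theta$, then
$$\langle V(\theta),\nu\rangle=\mathbb E\phi(Y)-\mathbb E\phi(X).$$

The density of $Y$ is at most $c_3/c_1$. If $b$ is the diameter of $A$, the set $\{y\in A:\phi(y)<\tau\}$ has measure at most $\tau b^{n-1}$. With $\tau=c_1/(2c_3b^{n-1})$, it follows that $\phi(Y)\ge\tau$ with probability at least $1/2$. Hence $\mathbb E\phi(Y)\ge\tau/2$.

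To estimate $\mathbb E\phi(X)$, put $\zeta(r)=\int_Ae^{-r\phi}$. The function
$$r^n\zeta(r)=\int_{r(A-a)}e^{\langle\nu,u\rangle}\,du$$
is nondecreasing for $r>0$, because $A-a$ is convex and contains $0$. Thus $-\zeta'(r)/\zeta(r)\le n/r$, and
$$\mathbb E\phi(X)\le\frac{c_2}{c_1}\cdot\frac{-\zeta'(2R)}{\zeta(2R)}\le\frac{c_2n}{2c_1R}.$$
Both estimates are uniform in $\nu$. For large $R$, Lemma \ref{top}(ii) therefore applies and gives a $\theta$ with $V(\theta)=0$.

For this $\theta$, define
$$f(x)=\psi(x)e^{\langle\theta,x\rangle},\qquad h(w)=f(w/2)^2,\qquad\tilde k(x,y)=k(x,y)e^{\langle\theta,x-y\rangle}.$$
Since $f$ is log-concave, the triple $(f,f,h)$ is admissible, and $\int h=2^n\int f^2$. Moreover, $\tilde k$ is log-concave, $\tr\tilde k=\tr k<\infty$, and $\rho_\theta(x,y)=\tilde k(x,y)f(x)f(y)$. By (\ref{sub}) and Theorem \ref{key},
$$v\int f^2\le\int\rho_\theta\le\tr k\cdot2^n\int f^2.$$
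Dividing by $\int f^2>0$ proves the lemma. \hfill$\Box$

\begin{theorem}\label{volume}
Let $A\subseteq\R^n$ be a convex body and let $T:A\to2^A$ be convex. Then
$$|\Fix T|\ge2^{-n}v(T).$$
If $A$ is centrally symmetric, no larger constant is valid for all convex $T:A\to2^A$.
\end{theorem}

\noindent\emph{Proof.} Assume that $v(T)>0$. Let $G$ be the graph of $T$, and put $k=\one_{\inte G}$. Since $\partial G$ is null, Fubini's theorem gives $\int k(x,y)\,dy=|T(x)|\ge v(T)$ for almost all $x\in A$. Lemma \ref{tilt} with $\psi=1$ yields
$$|\Fix T|\ge\tr k\ge2^{-n}v(T).$$

Now let $A$ be centrally symmetric. After a translation, $A=-A$. For $t\in(0,1)$, consider the convex self-mapping
\begin{equation}\label{Tt}
T_t(x)=-(1-t)x+tA.
\end{equation}
We have $v(T_t)=t^n|A|$ and $\Fix T_t=\frac t{2-t}A$. Hence $|\Fix T_t|/v(T_t)=(2-t)^{-n}$, which tends to $2^{-n}$ as $t\downarrow0$. \hfill$\Box$

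\medskip
Lemma \ref{tilt} also has a spectral form. The use of Pr\'ekopa's theorem to obtain a log-concave eigenfunction goes back to Brascamp and Lieb \cite{BL}.

\begin{theorem}\label{spectral}
Let $k$ be an integrable, u.s.c., log-concave function on $\R^n\times\R^n$. Let $r(\mathcal K)$ be the spectral radius of the operator $\mathcal K\varphi(x)=\int k(x,y)\varphi(y)\,dy$ on $L^2(\R^n)$. Then
$$r(\mathcal K)\le2^n\tr k,$$
and the constant $2^n$ is optimal. In particular, let $A\subseteq\R^n$ be a convex body, let $T:A\to2^A$ be convex with a closed graph, and put
$$O_N=\{(x_0,\dots,x_N)\in A^{N+1}:x_{i+1}\in T(x_i)\text{ for }0\le i<N\}.$$
Then
\begin{equation}\label{orbits}
|\Fix T|\ge2^{-n}\limsup_{N\to\infty}|O_N|^{1/N}.
\end{equation}
\end{theorem}

\noindent\emph{Proof.} We may assume that $\int k>0$. Then $k$ is bounded, as is every log-concave function with finite positive integral, so $\mathcal K$ is a Hilbert--Schmidt operator. Truncating $k$ to larger and larger cubes gives operators that converge to $\mathcal K$ in norm, and does not increase $\tr k$. The spectral radius is continuous on the compact operators. It therefore suffices to treat the case $\supp k\subseteq A_0\times A_0$, where $A_0$ is a cube.

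For $j\ge1$, define
$$k_j(w)=\max_{w'}k(w')e^{-j\|w-w'\|}\quad(w\in A_0\times A_0),$$
and put $k_j=0$ elsewhere. On $A_0\times A_0$, the function $\log k_j$ is finite, concave and $j$-Lipschitz. Since $k$ is u.s.c., $k_j$ decreases pointwise to $k$. Hence $\tr k_j\to\tr k$.

Fix $j$ and a point $a\in A_0$. The concave $j$-Lipschitz functions $U$ on $A_0$ with $U(a)=0$ form a compact convex subset $\mathcal U$ of $C(A_0)$. For $U\in\mathcal U$, the function
$$\Gamma U(x)=\log\int_{A_0}k_j(x,y)e^{U(y)}\,dy$$
is $j$-Lipschitz, and it is concave by Lemma \ref{prekopa}. Thus $U\mapsto\Gamma U-\Gamma U(a)$ is a continuous self-mapping of $\mathcal U$. By Schauder's theorem it has a fixed point $U$. With $\psi=e^U$ and $v_j=e^{\Gamma U(a)}$, we have
$$\int_{A_0}k_j(x,y)\psi(y)\,dy=v_j\psi(x)\quad(x\in A_0).$$
Lemma \ref{tilt} gives $v_j\le2^n\tr k_j$.

Extend $\psi$ by $0$. Since $k$ is bounded and $\psi$ is bounded away from $0$ on $A_0$, there is a constant $c$ with $|\mathcal K\varphi|\le c\|\varphi\|_2\psi$ for all $\varphi\in L^2$. As $0\le k\le k_j$, induction gives $|\mathcal K^N\varphi|\le c\|\varphi\|_2v_j^{N-1}\psi$. Therefore
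$$r(\mathcal K)\le v_j\le2^n\tr k_j,$$
and we let $j\to\infty$.

If $k$ is the indicator function of the graph of $T$, then $\tr k=|\Fix T|$ and
$$|A|\,v(T)^N\le|O_N|=\langle\mathcal K^N\one_A,\one_A\rangle\le|A|\,\|\mathcal K^N\|.$$
This proves (\ref{orbits}). It also shows that $r(\mathcal K)\ge v(T)$, so the mappings (\ref{Tt}) prove that $2^n$ is optimal. \hfill$\Box$

\begin{remark}
If the graph of $T$ is a strictly convex body, as in \cite[Example 3.1]{HH}, then $T(x)$ has at most one point for $x\in\partial A$, and so $v(T)=0$. The bound (\ref{orbits}) remains informative in this case. Indeed, if there are two fixed points, the graph contains $D\times D$ for some ball $D$. Then $|O_N|\ge|D|^{N+1}$, so the right side of (\ref{orbits}) is positive.
\end{remark}

On a simplex, the exponential factor in Theorem \ref{volume} can be replaced by a linear one. The proof uses simultaneous parallel cuts, in the manner of Hadwiger and Ohmann \cite{HO}.

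\begin{theorem}\label{simplex}
Let $A\subseteq\R^n$ be a simplex with vertices $a_0,\dots,a_n$, and let $T:A\to2^A$ be convex. Then
$$|\Fix T|\ge\frac1{n+1}\min_{0\le i\le n}|T(a_i)|\ge\frac{v(T)}{n+1}.$$
The constant $1/(n+1)$ is optimal in both bounds for $|\Fix T|$.
\end{theorem}

\noindent\emph{Proof.} Assume that the minimum is positive, and let $0<v<\min_i|T(a_i)|$. Choose convex bodies $K_i\subseteq\inte T(a_i)$ with $|K_i|\ge v$. Let $\beta_0,\dots,\beta_n$ be the barycentric coordinates of $A$. Convexity of the graph gives
\begin{equation}\label{bary}
\sum_i\beta_i(x)K_i\subseteq T(x)\quad(x\in A).
\end{equation}
There is a $\delta>0$ such that $\beta_j\ge\delta$ on $K_i$ for all $i,j$.

\emph{Step 1.} For $c=(c_0,\dots,c_n)\in\prod_iK_i$, let $L_c$ be the linear part of the affine mapping $\ell_c(x)=\sum_i\beta_i(x)c_i$. We claim that
\begin{equation}\label{det}
0<\det(I-L_c)\le n+1.
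\end{equation}
In barycentric coordinates, $\ell_c$ is represented by the stochastic matrix $\Pi=(\beta_j(c_i))_{i,j}$, whose entries are positive. The eigenvalues of $\Pi$ are $1$ and those of $L_c$. Hence $\det(I-L_c)$ is the sum of the $n+1$ principal $n\times n$ minors of $I-\Pi$. Each minor has the form $\det(I-\Pi')$, where $\Pi'$ is nonnegative with row sums less than $1$. Therefore
$$\det(I-\Pi')=\exp\Big(-\sum_{m\ge1}\frac{\operatorname{trace}\big((\Pi')^m\big)}m\Big)\in(0,1],$$
which proves (\ref{det}).

By compactness, $\|(I-L_c)^{-1}\|\le C$ for some $C$ independent of $c$. Since $\ell_c(A)\subseteq A$, the mapping $\ell_c$ has a fixed point $x_c\in A$. This point is a convex combination of the $c_i$, so $\beta_j(x_c)\ge\delta$ for all $j$.

\emph{Step 2.} Cut each $K_i$ into $N$ parts of equal volume by hyperplanes orthogonal to the first coordinate axis. Cut each part in the same way along the second axis, and continue through all $n$ axes, always numbering the parts in increasing order. Let $K_{i,J}$, $J\in\{1,\dots,N\}^n$, be the interiors of the final parts. Then $|K_{i,J}|\ge N^{-n}v$.

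A slice of a convex body that occupies a fraction $\tau$ of its width contains a homothetic copy of the body with ratio $\tau$. Each of our slices therefore has $\tau^n\le1/N$. If $b$ is the diameter of $A$, it follows that
\begin{equation}\label{diam}
\operatorname{diam}K_{i,J}\le\sqrt n\,b\,N^{-1/n}.
\end{equation}
By (\ref{bary}), the convex sets
$$F_J=\Big\{x\in A:x\in\sum_i\beta_i(x)K_{i,J}\Big\}$$
are contained in $\Fix T$. They are pairwise disjoint. Indeed, suppose that $J$ and $J'$ first differ in position $r$, where $J$ has the smaller entry. There are numbers $t_i$ such that the $r$th coordinate is less than $t_i$ on $K_{i,J}$ and greater than $t_i$ on $K_{i,J'}$. Thus $x_r<\sum_i\beta_i(x)t_i$ on $F_J$, while the opposite inequality holds on $F_{J'}$.

\emph{Step 3.} Fix $\varepsilon\in(0,1)$. Given $J$, choose $c_i\in K_{i,J}$ and put
$$D_i=K_{i,J}-c_i,\qquad W=(1-\varepsilon)\sum_i\beta_i(x_c)D_i.$$
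Let $x\in x_c+(I-L_c)^{-1}W$. By (\ref{diam}), $\|x-x_c\|\le C\sqrt n\,bN^{-1/n}$. So for all sufficiently large $N$, uniformly in $J$ and $x$,
$$\beta_i(x)\ge\beta_i(x_c)-\varepsilon\delta\ge(1-\varepsilon)\beta_i(x_c)\quad\text{for all }i.$$
In particular, $x\in A$. Since each $D_i$ is convex and contains $0$,
$$x-\ell_c(x)=(I-L_c)(x-x_c)\in W\subseteq\sum_i\beta_i(x)D_i.$$
This says that $x\in F_J$. By (\ref{det}) and the Brunn--Minkowski inequality,
$$|F_J|\ge\frac{|W|}{n+1}\ge\frac{(1-\varepsilon)^nN^{-n}v}{n+1}.$$
Sum over $J$, and then let $\varepsilon\downarrow0$ and $v\uparrow\min_i|T(a_i)|$ to obtain the inequality.

For sharpness, place the centroid of $A$ at the origin, and let $\sigma$ be the linear mapping that permutes the vertices cyclically. Put $T(x)=s\sigma x+(1-s)A$, where $s\in(0,1)$. All values have volume $(1-s)^n|A|$. Since $(1-s)(I-s\sigma)^{-1}=(1-s)\sum_{m\ge0}s^m\sigma^m$ maps $A$ into itself, we have $\Fix T=(1-s)(I-s\sigma)^{-1}A$. The eigenvalues of $\sigma$ are the $(n+1)$st roots of unity other than $1$, so
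$$\frac{|\Fix T|}{v(T)}=\frac1{\det(I-s\sigma)}=\frac1{1+s+\dots+s^n}.$$
This tends to $1/(n+1)$ as $s\uparrow1$. \hfill$\Box$

\begin{remark}
We do not determine the optimal constant for a prescribed body that is neither centrally symmetric nor a simplex.
\end{remark}

The following examples show that three natural extensions of Theorem \ref{volume} are false.

\begin{example}\label{ex:fail}\rm
(i) \emph{Convex values and continuity cannot replace a convex graph.} On $A=[-1,1]$, let
$$T(x)=\max\{-\tfrac12,\min\{\tfrac12,-Nx\}\}+[-\tfrac12,\tfrac12].$$
Every value has length $1$, but the fixed points form an interval of length $1/(N+1)$.

(ii) \emph{The infimum cannot be replaced by the mean.} The convex mapping $T(x)=[0,x/2]$ on $[0,1]$ has $\Fix T=\{0\}$.

(iii) \emph{Volume cannot be replaced by inradius.} On $A=[-N-1,N+1]\times[-1,1]$, let $T(x)=(Nx_2,0)+[-1,1]^2$. This is a convex self-mapping, and every value contains a unit disc. However, $\Fix T$ lies in the strip $|x_1-Nx_2|\le1$, whose width is $2/\sqrt{1+N^2}$.
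\end{example}

\section{Applications}

\subsection{Solution sets of parametric fixed point problems}

Let $A\subseteq\R^n$ be a convex body, let $\Lambda$ be a set of parameters, and let $T:A\times\Lambda\to2^A$ have nonempty values. Following \cite{HH}, consider the exact and approximate solution sets
$$S(\lambda)=\{x\in A:x\in T(x,\lambda)\},\qquad E(\lambda,\varepsilon)=\{x\in A:d(x,T(x,\lambda))\le\varepsilon\}.$$
The next result bounds their size from below. The perturbed mapping need not be continuous or have a convex graph.

\begin{theorem}\label{param}
Assume that $T(\cdot,\lambda_0)$ is convex. Let $\lambda\in\Lambda$ and $\delta\ge0$ satisfy $T(x,\lambda_0)\subseteq T(x,\lambda)+\delta B$ for all $x\in A$.
\begin{itemize}
\item[(i)] For $\varepsilon\ge\delta$, the set $E(\lambda,\varepsilon)$ contains a convex set of volume at least
$$2^{-n}\inf_{x\in A}\big|A\cap\big(T(x,\lambda_0)+(\varepsilon-\delta)B\big)\big|.$$
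\item[(ii)] If $T(\cdot,\lambda)$ has closed convex values, then $S(\lambda)$ contains a convex set of volume at least
$$2^{-n}\inf_{x\in A}\big|\{y:y+\delta B\subseteq T(x,\lambda_0)\}\big|.$$
\end{itemize}
If $A$ is a simplex, $2^{-n}$ can be replaced by $1/(n+1)$.
\end{theorem}

\noindent\emph{Proof.} The mappings
$$T_1(x)=A\cap\big(T(x,\lambda_0)+(\varepsilon-\delta)B\big),\qquad T_2(x)=\{y:y+\delta B\subseteq T(x,\lambda_0)\}$$
are convex self-mappings of $A$, possibly with empty values in the case of $T_2$. We have $T_1(x)\subseteq T(x,\lambda)+\varepsilon B$, so $\Fix T_1\subseteq E(\lambda,\varepsilon)$. Under the assumption in (ii), Lemma \ref{cancel} gives $T_2(x)\subseteq T(x,\lambda)$, so $\Fix T_2\subseteq S(\lambda)$. Now apply Theorem \ref{volume} or Theorem \ref{simplex}. \hfill$\Box$

\begin{remark}
In the generalized Stackelberg game of \cite[Section 4.1]{HH}, $\lambda$ is the leader's strategy and $S(\lambda)$ is the follower's response set. Suppose that $T(\cdot,\lambda)$ is convex and that all its values have volume at least $|rB|$. By Theorem \ref{volume}, the responses cannot be confined to a ball of radius less than $r/2$. The mappings (\ref{Tt}) with $A=B$ show that the factor $1/2$ is optimal.
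\end{remark}

\subsection{Stationary distributions of Markov chains with uncertain rows}

Consider a Markov chain on the states $0,\dots,n$ whose transition rows are chosen independently from given convex sets; see \cite{Ha} for such models. Identify the probability vectors with a simplex $A\subseteq\R^n$.

\begin{theorem}
Let $K_0,\dots,K_n\subseteq A$ be nonempty convex sets. Let $\Sigma$ be the set of all stationary distributions of stochastic matrices whose $i$th row belongs to $K_i$ for every $i$. Then
$$|\Sigma|\ge\frac1{n+1}\min_i|K_i|,$$
and the constant is optimal.
\end{theorem}

\noindent\emph{Proof.} With the notation of Theorem \ref{simplex}, $\Sigma$ is the fixed point set of $T(x)=\sum_i\beta_i(x)K_i$. The graph of $T$ is the convex hull of the sets $\{a_i\}\times K_i$, so that theorem applies. Its sharpness example has this form, with $K_i=s\sigma a_i+(1-s)A$. \hfill$\Box$

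\subsection{Diagonal sections of convex bodies}

\begin{theorem}\label{section}
Let $G\subseteq\R^n\times\R^n$ be a convex body whose centroid lies on the diagonal, and let $G_1,G_2$ be its projections onto the two factors. Then
$$|G|\le|\{x\in\R^n:(x,x)\in G\}|\cdot|G_1+G_2|.$$
The right side cannot be multiplied by a constant less than $1$ in any dimension.
\end{theorem}

\noindent\emph{Proof.} Apply Theorem \ref{key} with $\rho=k=\one_G$, $f=\one_{G_1}$, $g=\one_{G_2}$ and $h=\one_{G_1+G_2}$. For the graph of the mapping (\ref{Tt}), the centroid is the origin and $G_1=G_2=A$. The ratio of the left side to the right side is then $(1-t/2)^n$, which tends to $1$ as $t\downarrow0$. \hfill$\Box$

\begin{remark}
For $G=K\times L$, Theorem \ref{section} is the inequality $|K||L|\le|K\cap L||K+L|$ of \cite[Corollary 1.2]{MNT}. For the graph of a convex self-mapping, it shows that the infimum in Theorem \ref{volume} can be replaced by the mean of $|T(x)|$ over $A$, provided that the graph is a convex body with centroid on the diagonal.
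\end{remark}

\end{document}
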